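\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Clique size decides how many derivatives of the score\\ reveal a causal graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score $\nabla\log p$ of a nonlinear additive noise model determines its causal graph. We ask how much of the score is needed: how many derivatives, at how many points? The known formula for removing a leaf spends one derivative per removed node. We show that the answer is governed by the size $\omega$ of the largest clique, whatever the number of nodes, the depth and the in-degrees. With Gaussian noise, the score and its first $\omega$ derivatives at a single point generically determine the whole graph. With unknown noise distributions, $\omega+1$ derivatives at a single point do. Both reconstructions take polynomial time for fixed $\omega$. With Gaussian noise and $d$ nodes, $\omega-1$ derivatives suffice at $2d+1$ points. All three orders are optimal. In particular, finitely many values of the score and its Jacobian determine the graph of a generic triangle-free Gaussian model, and this fails once triangles are allowed.
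\end{abstract}

\section{Introduction}

This paper concerns the recovery of a causal directed acyclic graph (DAG) from the score $s=\nabla\log p$ of an observational density. Rolland et al.~\cite{rolland} showed that, in a nonlinear additive Gaussian noise model, node $j$ is a leaf exactly when $\partial_j s_j$ is constant. Their algorithm, SCORE, finds a leaf, deletes that variable from the data, estimates the score of the remaining variables, and repeats. It therefore uses the Jacobians of $d$ different scores. They name the cost of these repeated estimates as the obstacle to using large score models.

One score is enough in principle. Sanchez et al.~\cite{sanchez} expressed the score after a leaf removal through the previous score and its Jacobian. Each use of their formula consumes a derivative, so its iterates involve derivatives whose order grows linearly with $d$. This raises a question that, to our knowledge, has not been studied:
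\begin{center}
\emph{How many derivatives of the original score, at how many points, determine the graph?}
\end{center}

One might expect the answer to be the depth of the graph, since information has to pass from the leaves to the roots one layer at a time. We find that the losses accumulate only inside cliques. Let $\omega$ be the largest number of pairwise adjacent nodes. It is at most the maximal in-degree plus one. It equals $2$ for trees and for layered networks with edges between consecutive layers, of any depth and width. For Erd\H{o}s--R\'enyi graphs with $O(d)$ edges, the benchmark of~\cite{rolland}, it is at most $3$ with probability tending to one.

Our contributions are the following.
\begin{itemize}
\item For Gaussian noise, we recover the whole DAG from the score and its first $\omega$ derivatives at \emph{one} point. If the link functions are analytic and nonlinear in each parent, almost every point will do. No further score is estimated, and no pruning step is needed.
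\item For unknown noise distributions, which may differ between nodes, we do the same with $\omega+1$ derivatives. In both cases the graph can be estimated consistently from the observations that fall in an arbitrarily small ball.
\item For Gaussian noise, we show that $2d+1$ points save one derivative. On triangle-free graphs the resulting rule uses only the score and the off-diagonal entries of its Jacobian.
\item We prove that the three orders are optimal. Additional points save exactly one derivative when the noise is Gaussian, and none when it is unknown.
\end{itemize}

\section{Preliminaries}

\subsection{Additive noise models}

Let $G$ be a DAG on $\{1,\dots,d\}$ with parent sets $\pa(i)$, and let
\begin{equation}\label{eq:model}
X_i=f_i(X_{\pa(i)})+\epsilon_i,\qquad i=1,\dots,d.
\end{equation}
The $\epsilon_i$ are independent with positive densities $\exp(\ell_i)$, and all $f_i$ and $\ell_i$ are smooth. For a root $i$, the function $f_i$ is a constant $\mu_i$. We consider two settings. In the \emph{Gaussian} setting, it is known that $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$, with unknown $\sigma_i>0$. In the \emph{unknown noise} setting, nothing more is known about the $\ell_i$.

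A \emph{clique} is a set of pairwise adjacent nodes of $G$, possibly empty. The clique number $\omega(G)$ is the largest size of a clique. It refers to the edges of $G$ itself; the moral graph may have much larger cliques. A set $A$ is \emph{ancestral} if it contains the parents of its elements. The variables in such a set follow~\eqref{eq:model} on the induced graph $G_A$, and deleting a leaf of $G_A$ gives another ancestral set.

\subsection{Derivatives of the score at a point}

Fix $x\in\R^d$ and let $e_i=x_i-f_i(x)$. Let $F_i(y)$ be the formal Taylor series of $f_i(x+y)-f_i(x)$. Let $\lambda_i(z)=\sum_{n\ge1}\lambda_{i,n}z^n$ be that of $\ell_i(e_i+z)-\ell_i(e_i)$. For an ancestral set $A$, the Taylor series at $x$ of the log-density of $X_A$, without its constant term, is
\begin{equation}\label{eq:L}
L_A(y)=\sum_{i\in A}\lambda_i\big(y_i-F_i(y_{\pa(i)})\big).
\end{equation}
We write $L$ when $A$ contains all nodes, and $[m]L_A$ for the coefficient of a monomial $m$. Knowing $s(x),\nabla s(x),\dots,\nabla^r s(x)$ is the same as knowing $[m]L$ for all $m$ of degree at most $r+1$. We call this information \emph{$r$ derivatives at $x$}. The score and its Jacobian correspond to $r=1$.

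Finitely many derivatives cannot detect an edge whose link function happens to be flat at the chosen points, so some genericity is needed. Fix $G$, a bound $\omega\ge\omega(G)$ and a number of points $N$. The \emph{local parameters} are:
\begin{itemize}
\item the root means $\mu_i$ and, in the Gaussian setting, the variances $\sigma_i^2$;
\item for each point, its coordinates $x$, the Taylor coefficients at $x$ of degree $0,\dots,\omega+2$ of each non-root $f_i$, and, in the unknown noise setting, the numbers $\lambda_{i,1},\dots,\lambda_{i,\omega+2}$.
\end{itemize}
They range over an open subset of a Euclidean space and determine $\omega+1$ derivatives at each point. For almost every value, the coordinates and residuals at different points are distinct. Hermite interpolation then realizes that value by a model with polynomial $f_i$ and $\ell_i$.

\begin{definition}\label{def:determine}
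We say that $r$ derivatives at $N$ points \emph{determine the graphs of clique number at most $\omega$} if, for every $d$, there is a rule with the following property. Given the points and $r$ derivatives at each of them, it returns $G$, for every DAG $G$ on $d$ nodes with $\omega(G)\le\omega$ and for Lebesgue almost all local parameters. The number $N$ may depend on $d$.
\end{definition}

For example, link functions drawn from a Gaussian process with an RBF kernel, as in~\cite{rolland}, have Taylor coefficients with a positive joint density at distinct points. For these coefficients, ``almost all'' means ``with probability one''.

\section{Causal discovery via derivatives of the score}

Our main result gives the exact number of derivatives in each setting.

\begin{theorem}\label{thm:main}
Let $\omega\ge2$. The smallest $r$ for which $r$ derivatives of the score determine the graphs of clique number at most $\omega$ is as follows.
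\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
 & One point & Finitely many points\\
\midrule
Gaussian noise & $\omega$ & $\omega-1$\\
Unknown noise & $\omega+1$ & $\omega+1$\\
\bottomrule
\end{tabular}
\end{center}
The order $\omega-1$ is attained with $2d+1$ points.
\end{theorem}

This section proves the upper bounds, in Propositions~\ref{prop:gauss}, \ref{prop:general} and~\ref{prop:many}. The lower bounds are Proposition~\ref{prop:lower} in Section~\ref{sec:lower}.

\subsection{Reading the graph at a single point}

Suppose that the noise is Gaussian, and let $l$ be a leaf of $G_A$. The variable $y_l$ occurs in only one term of~\eqref{eq:L}, which equals $-(e_l+y_l-F_l)^2/(2\sigma_l^2)$ up to a constant. Hence $[y_l^2]L_A=-1/(2\sigma_l^2)$, and
\begin{equation}\label{eq:remove}
\boxed{\;L_{A\setminus l}=L_A\big|_{y_l=0}+\frac{\sigma_l^2}{2}B^2+\text{const},
\qquad B=\partial_lL_A\big|_{y_l=0}=\frac{F_l-e_l}{\sigma_l^2}.\;}
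\end{equation}
This is an integrated form of the update of~\cite{sanchez}. At $y=0$ it gives
\[
\partial_{ab}L_{A\setminus l}=\partial_{ab}L_A+\sigma_l^2\,\partial_{la}L_A\,\partial_{lb}L_A+\sigma_l^2\,\partial_lL_A\,\partial_{lab}L_A .
\]
The first two terms form a Schur complement. The last one shows why a removal costs a derivative: the new Hessian depends on third derivatives of $L_A$.

Now consider the next leaf $l'$. To remove it, we need $\partial_{l'ab}L_{A\setminus l}$ for parents $a,b$ of $l'$. Since $B$ involves only the parents of $l$, the first removal changed this derivative only if $l'$, $a$ and $b$ are all parents of $l$. In that case $a,l',l$ form a triangle. Without triangles, the cost is therefore paid only once. The next lemma extends this observation to all graphs.

Write $y_K=\prod_{i\in K}y_i$. For an integer $t\ge0$, let
\[
\cM_t=\{\,y_K\,q:\ K\text{ a clique of }G,\ q\text{ a monomial of degree at most }t\,\},
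\]
and let $\cM_t(A)$ consist of its elements that involve only variables in $A$. A set of monomials is \emph{closed} if it contains all divisors of its elements. A monomial is \emph{on} a set $S$ if it involves only variables in $S$.

\begin{lemma}\label{lem:clique}
\begin{enumerate}[(i)]
\item $\cM_t$ is closed, contains all monomials of degree at most $t+1$, and contains none of degree above $\omega(G)+t$.
\item If $m\in\cM_t$ is on $\pa(l)$, then $y_lm\in\cM_t$.
\item If moreover $t\ge1$ and $m\neq1$, then $y_l^2m'\in\cM_t$ for some divisor $m'$ of $m$ with $\deg m'=\deg m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because single nodes and subsets of cliques are cliques. For (ii), write $m=y_Kq$. As $K\subseteq\pa(l)$, the set $K\cup\{l\}$ is a clique. For (iii), delete one factor from $q$, or from $y_K$ if $q=1$. This gives $m'=y_{K'}q'$ with $K'\subseteq K$ and $\deg q'\le t-1$. Then $y_l^2m'=y_{K'\cup\{l\}}\cdot y_lq'\in\cM_t$.
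\end{proof}

An algorithm does not know $\cM_t$, because it does not know $G$. Instead, it keeps a closed set $\cT$ of monomials whose coefficients it knows exactly. We show that this set always contains $\cM_1(A)$.

\begin{lemma}\label{lem:gauss}
Assume Gaussian noise. Let $A$ be ancestral, let $l$ be a leaf of $G_A$, and let $\cT\supseteq\cM_1(A)$ be a closed set of monomials on $A$. Define
\begin{equation}\label{eq:update}
\cT'=\{\,m\in\cT \text{ on } A\setminus l:\ y_lm'\in\cT\text{ for every divisor $m'$ of $m$ on }\pa(l)\,\}.
\end{equation}
Then $\cT'$ is closed and contains $\cM_1(A\setminus l)$. The coefficients of $L_{A\setminus l}$ on $\cT'$ can be computed from $\pa(l)$ and the coefficients of $L_A$ on $\cT$.
\end{lemma}

\begin{proof}
Closedness follows from the definition, and the inclusion follows from Lemma~\ref{lem:clique}(i) and (ii). Since $y_l^2\in\cT$, we know $\sigma_l^2$. By~\eqref{eq:remove}, it remains to find $[m]B^2$ for $m\in\cT'$. This coefficient is zero unless $m$ is on $\pa(l)$. In that case it depends only on the numbers $[m']B=[y_lm']L_A$ for divisors $m'$ of $m$, and these are known.
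\end{proof}

To find a leaf, we use the following test on a node $j\in A$:
\begin{equation}\label{eq:test}
[y_j^2y_i]L_A=0\quad\text{for all } i\in A\setminus j \text{ such that } y_j^2y_i\in\cT.
\end{equation}
Algorithm~\ref{alg:main} gives the resulting procedure.

\begin{algorithm}[h]
\caption{Causal graph from the derivatives of the score at one point}\label{alg:main}
\begin{algorithmic}
\STATE Input: $s(x),\nabla s(x),\dots,\nabla^rs(x)$.
\STATE $A\leftarrow\{1,\dots,d\}$, \ $\cT\leftarrow$ all monomials of degree at most $r+1$.
\WHILE{$A\neq\emptyset$}
\STATE $l\leftarrow$ the smallest $j\in A$ that passes the leaf test~\eqref{eq:test}.
\STATE Output $\pa(l)=\{i\in A\setminus l:[y_ly_i]L_A\neq0\}$.
\STATE Compute $\cT'$ and the coefficients of $L_{A\setminus l}$ on $\cT'$ by Lemma~\ref{lem:gauss}.
\STATE $A\leftarrow A\setminus l$, \ $\cT\leftarrow\cT'$.
\ENDWHILE
\end{algorithmic}
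\end{algorithm}

\begin{proposition}\label{prop:gauss}
Assume Gaussian noise, and assume that $\partial_jf_i(x)\ne0$ and $\partial_j^2f_i(x)\neq0$ for every edge $j\to i$. If $r\ge\omega(G)$, then Algorithm~\ref{alg:main} returns $G$.
\end{proposition}

\begin{proof}
We show by induction that $A$ is ancestral, that $\cT\supseteq\cM_1(A)$ is closed, and that the stored coefficients are those of $L_A$. This holds initially by Lemma~\ref{lem:clique}(i).

A leaf $j$ of $G_A$ passes the test, because $\partial_j^2L_A$ is constant. If $j$ is not a leaf, we follow~\cite{rolland} and take its last child $i\in A$ in a topological order. The nodes $i$ and $j$ have no common child in $A$, so only the $i$-th term of~\eqref{eq:L} involves both $y_i$ and $y_j$. Thus
\[
\partial_i\partial_j^2L_A(0)=\partial_j^2f_i(x)/\sigma_i^2\neq0 .
\]
Since $\{i,j\}$ is a clique, $y_j^2y_i\in\cM_1(A)\subseteq\cT$, and $j$ fails the test.

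The selected node $l$ is therefore a leaf. All quadratic monomials on $A$ lie in $\cT$, and $[y_ly_i]L_A=\partial_if_l(x)/\sigma_l^2$, so its parents are found correctly. Lemma~\ref{lem:gauss} completes the induction.
\end{proof}

\textbf{Discussion:} The nonlinearity assumption of~\cite{rolland} says that $\partial_j^2f_i\not\equiv0$ for every edge. If the link functions are analytic, the hypothesis of Proposition~\ref{prop:gauss} then holds at almost every $x$, and hence almost surely at a single observation. If they are only smooth, one can run the algorithm at several observations in parallel and treat a coefficient as zero when it vanishes at all of them. The same proof applies once each of the derivatives in the hypothesis is nonzero at some observation. Besides the graph, the algorithm recovers the variances $\sigma_i^2$, the noise values $e_i$, and the gradients and Hessians of the link functions at $x$.

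\subsection{Extension to unknown noise distributions}

When the noise is unknown, removing a leaf $l$ requires the series $\lambda_l$ as well. Its coefficients are those of the pure powers $y_l^n$. However, $\cM_t$ contains these powers only for $n\le t+1$, and we may need $\lambda_{l,n}$ up to $n=\omega+t$. We recover the missing coefficients from mixed monomials, using Lemma~\ref{lem:clique}(iii).

\begin{lemma}\label{lem:general}
Let $A$ be ancestral and let $l$ be a leaf of $G_A$. Assume that $\lambda_{l,2}\ne0$ and that $\partial_if_l(x)\neq0$ for all $i\in\pa(l)$. Let $\cT\supseteq\cM_2(A)$ be a closed set of monomials on $A$. Define
\begin{align*}
M&=2+\max\{\deg m:\ m\text{ on }\pa(l),\ y_l^2m\in\cT\},\\
\cT'&=\{\,m\in\cT \text{ on } A\setminus l:\ y_lm'\in\cT\text{ and }\deg m'<M\text{ for every divisor $m'$ of $m$ on }\pa(l)\,\}.
\end{align*}
Then $\cT'$ is closed and contains $\cM_2(A\setminus l)$. The coefficients of $L_{A\setminus l}$ on $\cT'$ can be computed from $\pa(l)$ and the coefficients of $L_A$ on $\cT$.
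\end{lemma}

\begin{proof}
Closedness follows from the definition. Let $m'\in\cM_2$ be on $\pa(l)$. Lemma~\ref{lem:clique}(ii) gives $y_lm'\in\cT$. If $m'\ne1$, part (iii) gives $M\ge\deg m'+1$, and this also holds for $m'=1$. Hence $\cT'\supseteq\cM_2(A\setminus l)$.

Drop the index $l$ from $\lambda_l$ and $F_l$. As a series in $y_l$, the function $L_A$ has linear coefficient $\lambda'(-F)$ and quadratic coefficient $\lambda''(-F)/2$. In particular, $\lambda_1=[y_l]L_A$ and $\lambda_2=[y_l^2]L_A$. For a monomial $m=y^\alpha$ on $\pa(l)$ of degree $n\ge1$, expansion gives
\begin{align}
[y_lm]L_A&=-2\lambda_2\,[m]F+R_m,\label{eq:first}\\
[y_l^2m]L_A&=(-1)^n\binom{n+2}{2}\frac{n!}{\alpha!}\,\big(\nabla F(0)\big)^\alpha\,\lambda_{n+2}+S_m.\label{eq:second}
\end{align}
Here $R_m$ is a polynomial in $\lambda_2,\dots,\lambda_{n+1}$ and the coefficients of $F$ at proper divisors of $m$. Likewise, $S_m$ is a polynomial in $\lambda_2,\dots,\lambda_{n+1}$ and the coefficients of $F$ at divisors of $m$. By assumption, the factors multiplying $[m]F$ in~\eqref{eq:first} and $\lambda_{n+2}$ in~\eqref{eq:second} are nonzero.

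We claim that for $n=1,\dots,M-1$ we can compute $\lambda_1,\dots,\lambda_{n+1}$, and also $[m]F$ for all $m$ on $\pa(l)$ with $\deg m\le n$ and $y_lm\in\cT$. For $n=1$, this follows from~\eqref{eq:first}. Suppose that it holds for some $n\le M-2$. By the definition of $M$ and closedness, there is a monomial $m$ on $\pa(l)$ of degree $n$ with $y_l^2m\in\cT$. Every divisor $m'$ of $m$ has $y_lm'\in\cT$, so $[m']F$ is known. Equation~\eqref{eq:second} gives $\lambda_{n+2}$. Equation~\eqref{eq:first} then gives the required coefficients of $F$ of degree $n+1$. This proves the claim.

Finally, $L_{A\setminus l}=L_A|_{y_l=0}-\lambda(-F)$. For $m\in\cT'$, the coefficient $[m]\lambda(-F)$ is zero unless $m$ is on $\pa(l)$. In that case it depends only on $\lambda_1,\dots,\lambda_{\deg m}$ and the coefficients of $F$ at divisors of $m$. The claim provides all of these.
\end{proof}

We also need a leaf test that does not depend on the noise. We use the third-order expression behind the bivariate identifiability theorem of Hoyer et al.~\cite{hoyer}:
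\[
W^A_{ji}=\big(\partial_{jj}L_A\;\partial_{jji}L_A-\partial_{ji}L_A\;\partial_{jjj}L_A\big)(0).
\]
In Algorithm~\ref{alg:main}, replace Lemma~\ref{lem:gauss} by Lemma~\ref{lem:general}, and replace~\eqref{eq:test} by the test that $W^A_{ji}=0$ for all $i\in A\setminus j$.

\begin{proposition}\label{prop:general}
If $r\ge\omega(G)+1$, the modified algorithm returns $G$ under the following conditions.
\begin{enumerate}[(a)]
\item $\ell_i''(e_i)\neq0$ for every node $i$, and $\partial_jf_i(x)\neq0$ for every edge $j\to i$.
\item For every ancestral set $A$ and every non-leaf $j$ of $G_A$, we have $W_{ji}^A\neq0$ for some $i\in A\setminus j$.
\end{enumerate}
These conditions hold for almost all local parameters.
\end{proposition}

\begin{proof}
Initially $\cT\supseteq\cM_2$. The set $\cM_2(A)$ contains all monomials on $A$ of degree at most three. So the test can be evaluated as long as $\cT\supseteq\cM_2(A)$.

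For a leaf $j$, the four derivatives in $W^A_{ji}$ are, in order, $\ell_j''$, $-\ell_j'''\partial_if_j$, $-\ell_j''\partial_if_j$ and $\ell_j'''$, evaluated at $e_j$ and $x$. Hence $W_{ji}^A=0$. By (b), only leaves pass the test. By (a), the coefficient $[y_ly_i]L_A=-\ell_l''(e_l)\partial_if_l(x)$ is nonzero exactly for $i\in\pa(l)$. Lemma~\ref{lem:general} now gives the same induction as in Proposition~\ref{prop:gauss}.

Condition (a) clearly holds almost everywhere. For (b), let $i$ be the last child of $j$ in $A$. Then $\partial_{ji}L_A(0)=-\ell_i''(e_i)\partial_jf_i(x)$. Among the four derivatives, the parameter $\partial_j^3f_i(x)$ enters only $\partial_{jjj}L_A(0)$, with coefficient $-\ell_i'(e_i)$. So $W^A_{ji}$ is affine in this parameter, with slope $-\ell_i'(e_i)\ell_i''(e_i)\partial_jf_i(x)$. It is therefore a nonzero polynomial in the local parameters, and vanishes only on a null set.
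\end{proof}

\paragraph{Algorithm complexity} The set $\cT$ has at most $(d+1)^{r+1}$ elements, each with at most $2^{r+1}$ divisors. For fixed $r$, both versions use $O(d^{r+2})$ arithmetic operations. They need only an upper bound on $\omega(G)$, in order to choose $r$.

\paragraph{Approximate derivatives} The reconstruction is stable under small errors in its input, and this input depends only on the density near $x$.

\begin{corollary}\label{cor:local}
Assume the hypotheses of Proposition~\ref{prop:gauss} or~\ref{prop:general}. Suppose that we observe $n$ independent draws from a density that is a positive multiple of $p$ near $x$ and is arbitrary elsewhere. Then $G$ can be estimated consistently as $n\to\infty$.
\end{corollary}

\begin{proof}
Use a kernel density estimator with a smooth, even, compactly supported kernel and bandwidth $h=n^{-1/(d+2r+6)}$. Its derivatives at $x$ of order at most $r+1$ have bias $O(h^2)$ and variance $O(n^{-1}h^{-d-2r-2})=O(h^4)$. The input of the algorithm is thus estimated with error $O_P(h^2)$. Run the algorithm on this estimate, and let each test treat a number as zero when its absolute value is at most $h$.

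Every number in the exact run is a rational function of the input whose denominator is nonzero at the true input. As long as the two runs have made the same decisions, their numbers differ by $O_P(h^2)$. The next decision then agrees with probability tending to one. There are finitely many decisions.
\end{proof}

\subsection{Saving one derivative with several points}

We return to Gaussian noise and take $r=\omega-1$. Lemma~\ref{lem:clique} now protects only $\cM_0$, the monomials $y_K$ of cliques. These contain no squares, so the leaf tests are no longer available. However, if we guess the graph and the variances, we can still remove all the nodes and check the guess at the roots, whose marginal scores must be affine.

Let $H$ be any DAG on the $d$ nodes, with a fixed topological order, and let $v\in\R^d$ be a vector of candidate variances. At a point $x$, let $T$ be the sum of the squarefree terms of $L$ of degree at most $\omega$. Process the nodes $l$ in reverse order, computing modulo $y_1^2,\dots,y_d^2$:
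\begin{equation}\label{eq:elim}
T=T_0+y_lT_1,\qquad \theta_l^H=T_1(0),\qquad T\leftarrow T_0+\frac{v_l}{2}B^2 .
\end{equation}
Here $T_0$ and $T_1$ do not involve $y_l$, and $B$ is $T_1$ with all variables outside $\pa_H(l)$ set to zero. Each $\theta_l^H$ is a polynomial with nonnegative coefficients in $v$ and the initial coefficients of $T$. Call $H$ \emph{admissible} if there are $v\in(0,\infty)^d$ and $\nu\in\R^d$ such that, at each of the $N$ points,
\begin{equation}\label{eq:root}
v_a\theta_a^H+x_a-\nu_a=0\qquad\text{for every root $a$ of $H$.}
\end{equation}

\begin{proposition}\label{prop:many}
Assume Gaussian noise, $\omega\ge\max\{2,\omega(G)\}$ and $N=2d+1$. Fix any variances and root means. For almost all values of the remaining local parameters, the following rule returns $G$: among the admissible DAGs with the most roots, choose the one with the fewest edges.
\end{proposition}

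\begin{proof}
\emph{Step 1: $G$ is admissible.} Take $H=G$ and $v_i=\sigma_i^2$. We claim that at each stage $T$ and $L_A$ have the same coefficient at $y_K$, for every nonempty clique $K\subseteq A$. This is true initially. Compare~\eqref{eq:elim} with~\eqref{eq:remove}. In both, $[y_K]B^2$ vanishes unless $K\subseteq\pa(l)$. In that case it depends only on the coefficients at the cliques $K'\cup\{l\}$ with $K'\subseteq K$. This proves the claim. Hence $\theta_l^G=-e_l/\sigma_l^2$ for all $l$, and~\eqref{eq:root} holds with $\nu_a=\mu_a$.

\emph{Step 2: equations at $2d+1$ points hold identically.} We use a dimension count in the style of Sontag~\cite{sontag}. Fix $H$, and let $\xi$ denote the local parameters attached to one point. The equations~\eqref{eq:root} are polynomial in $(\xi,v,\nu)$. Let $Z_n\subseteq\mathbb C^{2d}$ be the set of $(v,\nu)$ that solve them at the first $n$ points. Let $Z_\infty$ be the set of those that solve them for all $\xi$.

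In each irreducible component of $Z_n$ that is not contained in $Z_\infty$, pick an element outside $Z_\infty$. Each of these finitely many elements violates the equations for almost every $\xi$. So, for almost every choice of the next point's parameters, $Z_{n+1}$ meets each such component in a proper subvariety. By induction, the components of $Z_n$ not contained in $Z_\infty$ have dimension at most $2d-n$. Thus $Z_{2d+1}=Z_\infty$ almost everywhere; the exceptional set is semialgebraic, so Fubini's theorem applies. There are finitely many DAGs. We may therefore assume that every admissible $H$ satisfies~\eqref{eq:root} for \emph{all} $\xi$, with fixed $v>0$ and $\nu$.

\emph{Step 3: the roots.} If $a$ is not a root of $G$, we can shift $x_a$ and the value $f_a(x)$ by the same amount, keeping all other parameters fixed. This does not change $L$, so~\eqref{eq:root} cannot hold identically for $a$. Every root of an admissible DAG is therefore a root of $G$. By Step 1, the admissible DAGs with the most roots have exactly the roots of $G$. It remains to show that such a DAG $H$ contains every edge of $G$.

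\emph{Step 4: the edges.} Let $u_0\to\dots\to u_m$ be a directed path in $G$ starting at a root. We prove by induction on $m$ that it is a path in $H$ and that $v_{u_n}=\sigma_{u_n}^2$ for $n\le m$. Every edge of $G$ ends such a path, so this will finish the proof.

Choose $F_{u_n}=\sigma_{u_n}^2c_ny_{u_{n-1}}$ for $1\le n\le m$, and $F_i=0$, $e_i=0$ off the path. Then
\[
T=\sum_{n=0}^mb_ny_{u_n}+\sum_{n=1}^mc_ny_{u_{n-1}}y_{u_n},\qquad
b_n=-\frac{e_{u_n}}{\sigma_{u_n}^2}+c_{n+1}e_{u_{n+1}},
\]
where the last term is absent for $n=m$. The residuals are free, so $(b,c)$ can take any value. Solving for the residual at the root gives
\begin{equation}\label{eq:path}
-\frac{x_{u_0}-\mu_{u_0}}{\sigma_{u_0}^2}=\Theta(b,c):=\sum_{n=0}^mb_n\prod_{k=1}^n\sigma_{u_k}^2c_k .
\end{equation}
When $c=0$ we have $\theta^H_{u_0}=b_0=\Theta$. Comparing~\eqref{eq:root} with~\eqref{eq:path} then gives $\nu_{u_0}=\mu_{u_0}$ and $v_{u_0}=\sigma_{u_0}^2$. This settles $m=0$, and shows that $\theta_{u_0}^H=\Theta$ as polynomials in $(b,c)$.

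For $m\ge1$, put $u=u_{m-1}$ and $w=u_m$. By induction, $u_0\to\dots\to u$ is a path in $H$. So the first node of our path processed in~\eqref{eq:elim} is $u$ or $w$. Processing nodes off the path has no effect. There are three cases.

Suppose that $u$ and $w$ are not adjacent in $H$. Processing the first of them discards the term $c_my_uy_w$. Then $\theta^H_{u_0}$ does not depend on $c_m$, whereas $\Theta$ does. This is a contradiction.

Suppose that $w\to u$ in $H$. Then $u$ is processed first, which adds $v_ub_{m-1}c_m$ to the coefficient of $y_w$. Until $w$ is processed, $b_m$ occurs in no other coefficient. Hence $\theta_w^H=b_m+P$, where $P$ contains the monomial $b_{m-1}c_m$, and
\[
\theta^H_{u_0}=\sum_{k\ge0}Q_k\,(b_m+P)^k .
\]
The polynomials $P$ and $Q_k$ have nonnegative coefficients and do not involve $b_m$. Comparison with~\eqref{eq:path} shows that $Q_k=0$ for $k\ge2$ and that $Q_1$ is a positive multiple of $c_1\cdots c_m$. So $Q_1P$ contains a monomial divisible by $c_m^2$, which $Q_0$ cannot cancel. But $\Theta$ is affine in $c_m$. This is again a contradiction.

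Therefore $u\to w$ in $H$. The path is then processed in reverse order, and $\theta_{u_0}^H$ is the sum in~\eqref{eq:path} with $v_{u_k}$ in place of $\sigma_{u_k}^2$. Comparing the coefficients of $b_m$ gives $v_w=\sigma_w^2$.
\end{proof}

\textbf{Discussion:} For triangle-free graphs, this rule uses the score and the off-diagonal entries of its Jacobian. It never uses the diagonal entries, on which the ordering step of SCORE is based. Unlike Algorithm~\ref{alg:main}, it searches over graphs, and we do not claim that it is efficient.

\section{Optimality of the number of derivatives}\label{sec:lower}

We now show that a clique of common children can hide information about its parents, at a rate of one degree per node. The \emph{order} of a series is the least degree of its nonzero terms.

\begin{lemma}\label{lem:absorb}
Let $S$ be a nonempty set of nodes, and let $c_1,\dots,c_n$ satisfy $\pa(c_j)=S\cup\{c_1,\dots,c_{j-1}\}$. Let $n\le k\le\omega+2$, and let $P(y_S)$ be a polynomial of order at least $k+1-n$. Consider the local parameters of $c_1,\dots,c_n$ at one point, on the open set where all $\lambda_{c_j,1}\neq0$. There is a diffeomorphism of this set that changes only the coefficients of the $F_{c_j}$ and adds $P$ to
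\[
\sum_{j=1}^n\lambda_{c_j}(y_{c_j}-F_{c_j}),
\]
modulo terms of degree above $k$.
\end{lemma}

\begin{proof}
We work modulo terms of degree above $k$ and use induction on $n$. The construction will be smooth in $P$ as well. If $n=0$, then $P\equiv0$ and there is nothing to do. Otherwise put $c=c_1$. Since $\lambda_{c,1}\ne0$, the series $\lambda_c$ has a compositional inverse. Since $P$ has no constant term, the equation
\[
\lambda_c(-\widetilde F)=\lambda_c(-F_c)+P
\]
defines a series $\widetilde F(y_S)$ without constant term. The map $F_c\mapsto\widetilde F$ is a diffeomorphism, whose inverse is obtained from $-P$. Moreover, $\widetilde F-F_c$ has order at least $k+1-n$.

Replacing $F_c$ by $\widetilde F$ adds $D=\lambda_c(y_c-\widetilde F)-\lambda_c(y_c-F_c)$ to the sum. We can write $D=(\widetilde F-F_c)E$ for a series $E$, and $D|_{y_c=0}=P$. Hence
\[
P-D=(\widetilde F-F_c)\,\big(E|_{y_c=0}-E\big)
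\]
has order at least $k+2-n$. It involves only the variables in $S\cup\{c\}$, and depends smoothly on $P$ and the parameters of $c$. Apply the induction hypothesis to $S\cup\{c\}$, the nodes $c_2,\dots,c_n$ and the polynomial $P-D$. The combined map is triangular with diffeomorphisms on its diagonal, so it is a diffeomorphism.
\end{proof}

Fix $\omega\ge2$. Take two nodes $a,b$ and three disjoint complete DAGs $K_a$, $K_b$ and $K_{ab}$, with $\omega-1$, $\omega-1$ and $\omega-2$ nodes. Make $a$ a parent of all nodes of $K_a\cup K_{ab}$, and make $b$ a parent of all nodes of $K_b\cup K_{ab}$. Add the edge $a\to b$ to obtain $G$, or the edge $b\to a$ to obtain $G'$. Both graphs have $3\omega-2$ nodes and clique number $\omega$. They have no topological order in common.

\begin{proposition}\label{prop:lower}
In each of the following cases, no rule based on $r$ derivatives at $N$ points is correct for almost all local parameters of both $G$ and $G'$:
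\begin{enumerate}[(i)]
\item Gaussian noise, $r=\omega-2$, and any finite $N$;
\item Gaussian noise, $r=\omega-1$, and $N=1$;
\item unknown noise, $r=\omega$, and any finite $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $t=0,1,2$ in the three cases, so that $L$ is observed up to degree $k=\omega+t-1$. At each point, write $L=U+V$, where $U(y_a,y_b)$ consists of the terms of $a$ and $b$ in~\eqref{eq:L}. Split the local parameters into those of $a$ and $b$, denoted by $\varphi$, and the rest, denoted by $\zeta$. The coordinates $x_a,x_b$ of the points belong to $\varphi$. The series $V$ is the same function of $\zeta$ for both graphs.

Let $\cP$ be the span of the following monomials of degree at most $k$: the powers of $y_a$ and of $y_b$ of degree at least $t+1$, and the mixed monomials in $y_a,y_b$ of degree at least $t+2$. Apply Lemma~\ref{lem:absorb} to $K_a$, $K_b$ and $K_{ab}$, separately at each point. It shows that any prescribed elements of $\cP$, one for each point, can be added to $V$ by a diffeomorphism $\Psi$ of an open set of $\zeta$ of full measure.

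Suppose that a rule is almost everywhere correct for both graphs. Call a parameter $\varphi$ of $G$ \emph{good} if the rule returns $G$ at $(\varphi,\zeta)$ for almost all $\zeta$. Define good parameters $\varphi'$ of $G'$ in the same way. By Fubini's theorem, almost all $\varphi$ and $\varphi'$ are good. Let $\pi(\varphi)$ list, at every point, the coordinates $x_a,x_b$ and the coefficients of $U$ at the nonconstant monomials of degree at most $k$ outside $\cP$. Define $\pi'(\varphi')$ likewise.

If $\pi(\varphi)=\pi'(\varphi')$, then up to degree $k$ the two series $U$ differ by an element of $\cP$ at each point. For a suitable $\Psi$, the parameters $(\varphi,\zeta)$ and $(\varphi',\Psi(\zeta))$ give the same input to the rule. Since $\Psi$ and its inverse preserve null sets, $\varphi$ and $\varphi'$ cannot both be good.

It therefore suffices to find parameters with a common image at which $\pi$ and $\pi'$ are submersions. Indeed, a submersion is a projection in local coordinates. Almost every value near that image then has a good preimage under both maps, which is a contradiction. Below, subscripts on $U$ denote derivatives at zero, and $f$ is the link function of $b$ in $G$.

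(i) The space $\cP$ contains all nonconstant monomials in $y_a,y_b$ of degree at most $k$. Both maps just list coordinates, so they are surjective submersions.

(ii) Besides $x_a$ and $x_b$, the map $\pi$ records
\[
U_b=-\frac{e_b}{\sigma_b^2},\qquad U_{ab}=\frac{f'}{\sigma_b^2},\qquad U_a=-\frac{x_a-\mu_a}{\sigma_a^2}+\frac{e_bf'}{\sigma_b^2}.
\]
For fixed variances, these equations can be solved smoothly for $e_b$, $f'$ and $\mu_a$. So $\pi$ is a surjective submersion, and by symmetry so is $\pi'$.

(iii) Besides $x_a$ and $x_b$, the map $\pi$ records seven derivatives at each point:
\begin{gather*}
U_b=\ell_b',\qquad U_{bb}=\ell_b'',\qquad U_{ab}=-\ell_b''f',\qquad U_{abb}=-\ell_b'''f',\qquad U_{aab}=\ell_b'''(f')^2-\ell_b''f'',\\
U_a=\ell_a'-\ell_b'f',\qquad U_{aa}=\ell_a''+\ell_b''(f')^2-\ell_b'f''.
\end{gather*}
Where $U_{bb}U_{ab}\neq0$, these equations can be solved smoothly, in this order, for $\ell_b'$, $\ell_b''$, $f'$, $\ell_b'''$, $f''$, $\ell_a'$ and $\ell_a''$. These are separate parameters at each point. By symmetry, the same holds for $\pi'$ where $U_{aa}U_{ab}\ne0$. Any value with $U_{aa}U_{ab}U_{bb}\neq0$ at every point is a common image of the required kind.
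\end{proof}

Fewer derivatives give less information, so Proposition~\ref{prop:lower} completes the proof of Theorem~\ref{thm:main}. Its proof also rules out recovering just a topological order.

\textbf{Discussion:} The lower bounds concern exact recovery from finitely many evaluations. They do not prevent an error probability from tending to zero as the number of observations grows. They also concern the worst graph of a given clique number; particular graphs may need fewer derivatives.

\section{Related work}

\paragraph{Causal discovery from the score} Identifiability of additive noise models from the whole distribution was established in~\cite{hoyer,peters}. Reading leaves and their parents from the Jacobian of the score is due to Rolland et al.~\cite{rolland}. Later work used the off-diagonal entries to select edges~\cite{das}, allowed arbitrary noise~\cite{nogam} and hidden variables~\cite{adascore}, and studied sample complexity~\cite{zhu}. The zero pattern of the Jacobian gives the undirected conditional independence graph~\cite{spantini}. The ordering criteria in these works involve averages or regressions over the distribution, applied to a sequence of marginals. Our results use one score at finitely many points.

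\paragraph{Removing leaves without a new estimate} In linear models, removing a leaf amounts to a Schur complement of the precision matrix, as used by Ghoshal and Honorio~\cite{ghoshal}. Wu and Xie~\cite{wu} apply Schur complements to an averaged Jacobian of the score. The closest work to ours is that of Sanchez et al.~\cite{sanchez}, whose exact nonlinear update underlies~\eqref{eq:remove}. Iterating it gives an order of differentiation linear in $d$. We replace $d$ by the clique number and prove matching lower bounds. We know of no earlier bound independent of the size and depth of the graph, and of no earlier lower bound.

\paragraph{Local and higher-order information} The identity $W^A_{ji}=0$ for leaves comes from the proof in~\cite{hoyer}. Third derivatives of log-densities are also used in causal representation learning from several environments~\cite{ng}. With several environments, Montagna~\cite{montagna} identifies graphs from Hessians of log-densities at a suitable point. Qiu et al.~\cite{qiu} use a conditional rank test on the Hessian to find sinks under hard selection. Corollary~\ref{cor:local} also covers hard selection, and needs only one ball inside the selected region.

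\section{Conclusion}

We determined how many derivatives of the score are needed to recover the graph of an additive noise model. The answer is the clique number, up to a shift of at most one that we computed in each setting. The reason is that removing a leaf changes only coefficients on its parents, and a clique among those parents remains a clique when the leaf is added. As a result, a graph of any depth with small cliques is encoded in a few derivatives of a single score at a single point.

\paragraph{Future work} Our results are theoretical, and the estimator in Corollary~\ref{cor:local} is not meant for high dimensions. It remains to be seen how accurately trained score models provide the required derivatives, and how errors grow along deep graphs. We also do not know whether the order $\omega-1$ can be attained in polynomial time, or with a number of points independent of $d$. Finally, the same question can be asked for location-scale and post-nonlinear models.

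\end{document}
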